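# Tracking an Exogenous Global Markov Process Before Sampling Every Arm in Every State: An $S\sqrt N$ Law for Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless multi-armed bandit under an exogenous global Markov process, the rewards of $N$ arms depend on a global state that takes $S$ values and is revealed only after an arm is chosen. There are $SN$ unknown reward means, and the available regret guarantees are vacuous until the horizon $T$ exceeds $SN$. We ask whether the player must wait that long. The answer depends on the leakage of the unknown global transition matrix, which is the sum of its column maxima. For leakage at most $\kappa$ and local chains of bounded mixing time, we prove that the minimax regret is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{\kappa NT}+\min\big\{(\kappa-1)T,\ \sqrt{ST}+S\sqrt N\big\}\Big\}.$$

For fixed $\kappa>1$, about $S\sqrt N+N$ slots are therefore necessary and sufficient to track the global state. At that time almost all arm–state pairs may still be unsampled. The term $S\sqrt N$ does not depend on $T$, and it produces a long plateau in the minimax regret. We develop a polynomial-time algorithm, Halving and Elimination with Pooled Samples (HEPS), which attains the rate for all $\kappa\ge2$ with no knowledge of the global dynamics. The lower bound loses no logarithmic factor.

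## I. Introduction

In a restless multi-armed bandit (RMAB), a player repeatedly selects one of $N$ arms, whose states keep evolving whether or not they are selected. Gafni, Yemini and Cohen [1] added to this model an exogenous global Markov process with $S$ states, which determines the reward law of every arm. The player commits to an arm knowing the last global state, and is paid according to the next one. Their LEMP algorithm estimates the transition matrix and all $SN$ reward means. It starts to exploit only after every arm has been sampled in every global state.

This paper asks whether that is necessary. *Can a player who knows neither the transition matrix nor the rewards learn which arm to play in each global state before it has tried most arms in most states? If so, how early?*

### A. Applications

The question matters when the global state space is large. In dynamic spectrum access with $\ell$ primary users, the occupancy pattern takes $S=2^\ell$ values, and testing each channel under each pattern is soon impractical. Similarly, a recommender with many items and many possible global trends cannot show each item under each trend.

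### B. Performance Measure and Leakage

As in [1], the benchmark is a genie that knows the global transition matrix $P=(p_{sz})$ and the stationary reward means. It plays the arm of highest expected value given the last global state. We study the worst-case regret against this genie as a joint function of $S$, $N$ and $T$.

If $P$ is a deterministic cycle, the problem splits into $S$ unrelated bandits, and order $SN$ slots are needed. The answer must therefore depend on how predictable the next state is. We measure this by

$$\kappa(P)\triangleq\sum_z m_z,\qquad m_z\triangleq\max_s p_{sz},\tag{1}$$

which we call the *leakage*. Its logarithm is the maximal leakage of [2], with $P$ viewed as a channel. It equals $1$ for an i.i.d. global process and $S$ for a permutation matrix. A matrix of leakage at most $2$ can have full rank and can make each arm the best one in some state.

### C. Main Results

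1) *Algorithm Development:* We develop the HEPS algorithm, which estimates the values of the arms without estimating individual reward means accurately. It needs no bound on the leakage, on the value gaps, or on the mixing time or stationary probabilities of the global process.

2) *Performance Analysis:* For bounded local mixing time, HEPS has regret
$$\tilde O\big(\sqrt{(S+\kappa(P)N)T}+S\sqrt N\big),$$
where $\tilde O$ hides powers of $\log(SNT)$. Its regret is also $\tilde O\big((S+\kappa(P)N)/\Delta+S\sqrt N\big)$, where $\Delta$ is the smallest positive value gap (Theorem 1).

3) *A Matching Lower Bound:* We determine the minimax regret up to logarithmic factors for all $S,N,T$ and all $\kappa\in[1,S]$ (Theorem 2). In particular, the term $S\sqrt N$ is unavoidable, even with noiseless rewards.

### D. Related Work

LEMP [1] has logarithmic regret on each fixed instance, but explores for at least $SN$ slots. Treating the last global state as a context and running one bandit algorithm per context gives regret $O(\sqrt{SNT\log N})$ [3, Theorem 4.1]. The main bound of Theorem 1 matches this up to logarithms when $\kappa(P)=S$, and improves on it polynomially when the leakage is small.

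Several works study contexts that are revealed after the action. Kirschner and Krause [4] assume that the law of the context is known and obtain $\tilde O(d\sqrt T)$, where $d=SN$ for the indicator features of our model. Wang et al. [5] learn an unknown map from pre-serving to post-serving contexts. With indicator features their bound contains the term $S\sqrt{NT}$. None of these guarantees is informative for $T\le SN$. When the rewards are known and only the exogenous dynamics are unknown, Maran, Salaorni and Restelli [6] prove upper and lower bounds of the type $\sqrt{ST}$. Benchmarks that also exploit the local states, as in [7], lead to a different problem.

Dividing rewards by selection probabilities aggregated over contexts is an idea from cross-learning [8], [9]. There, a play reveals the arm's reward in other contexts, whereas here it reveals a single reward. Eldowa et al. [10] bound regret by the capacity of a known channel from actions to outcomes. Our channel links consecutive states and is unknown. Kong, Valiant and Brunskill [11] estimate the optimal value of a linear contextual bandit from fewer samples than parameters, in a regime where a good policy cannot be learned. Here the policy itself is learned.

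The analysis borrows inverse-propensity weighting [12], truncation of weights [13], successive elimination [14], Auer's separation of samples into independent levels [15], and comparison with a null instance [16]. To our knowledge, the $S\sqrt N$ term and both bounds on it are new.

## II. System Model and Problem Formulation

**Table I: Notations**

| Notation | Description |
|---|---|
| $S,N,T$ | numbers of global states, arms and slots |
| $s_t,a_t,x_t$ | global state, selected arm and reward in slot $t$ |
| $\mu^i_z$ | stationary mean of arm $i$ in global state $z$ |
| $V^i_s$ | value of arm $i$ when the last global state is $s$ |
| $\delta_t$ | value gap of the arm selected in slot $t$ |
| $\kappa(P),m_z$ | leakage and column maxima, see (1) |
| $\tau$ | bound on the local mixing times |
| $L,J,h$ | parameters of HEPS, see (3) |

Let $S,N,T\ge2$. The global process $s_0,s_1,\dots$ is a Markov chain on $S$ states with unknown transition matrix $P$. For each arm $i$ and global state $z$ there is an unknown finite, irreducible, aperiodic local chain $\{X^i_z(t)\}_{t\ge0}$ with values in $[0,1]$. It has stationary law $\pi^i_z$ and stationary mean $\mu^i_z$. All chains are mutually independent, start from arbitrary states, and move once per slot regardless of the player's actions.

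The player knows $T$ and an integer $\tau\ge1$ such that each local chain, from any start, is within total variation distance $1/4$ of stationarity after $\tau$ steps. After $j\tau$ or more steps the distance is then at most $2^{-j}$ [17, Section 4.5].

The player observes $s_0$. In slot $t\ge1$ it selects $a_t$, and then observes $s_t$ and $x_t=X^{a_t}_{s_t}(t)$. In [1] the global state is read off from disjoint reward alphabets; we assume directly that it is observed. Define

$$V^i_s\triangleq\sum_z p_{sz}\mu^i_z,\qquad V^*_s\triangleq\max_iV^i_s,\qquad \delta_t\triangleq V^*_{s_{t-1}}-V^{a_t}_{s_{t-1}}.$$

Fix a maximizing arm $i^*(s)$ for each $s$. Let $\Delta$ be the smallest positive number among the gaps $V^*_s-V^i_s$, with $\Delta=1$ if there is none. The regret of a policy $\phi$ is

$$R_\phi(T)\triangleq\mathbb E_\phi\sum_{t=1}^T\Big(X^{i^*(s_{t-1})}_{s_t}(t)-x_t\Big).\tag{2}$$

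When the local chains are i.i.d. in time, $R_\phi(T)=\mathbb E_\phi\sum_t\delta_t$.

For $\kappa\in[1,S]$, let $R^*\triangleq\inf_\phi\sup R_\phi(T)$. The supremum runs over all instances with local mixing bound $\tau$ and with irreducible, aperiodic $P$ satisfying $\kappa(P)\le\kappa$. Our upper bounds hold for every stochastic matrix $P$.

## III. The Halving and Elimination with Pooled Samples (HEPS) Algorithm

HEPS uses the parameters

$$L\triangleq2\ln(2SNT),\qquad J\triangleq\lceil\log_2N\rceil+1,\qquad h\triangleq\tau\lceil2\log_2T\rceil.\tag{3}$$

Each of $J$, $1+\log_2T$ and $1+\ln(NT)$ is at most $L$, and $h\le2\tau L$. For each state $s$, the algorithm keeps a set $A_s$ of *active* arms and a subset $U_s$ of *pending* arms.

> **Algorithm 1: HEPS (one thread)**
>
> Set $A_s=U_s=\{1,\dots,N\}$ for every $s$. In each slot $t$ of the thread:
>
> 1. Set $s=s_{t-1}$, draw $a_t$ uniformly from $U_s$, and observe $(s_t,x_t)$.
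> 2. If the slot completes a block $b$ of $s$:
>    - For every $i\in U_s$, overwrite the stored pair $(\hat V^i_s,w^i_s)$ with $(\hat V^i_b,w^i_b)$ from (6).
>    - If $b$ is not the last block of its phase, keep in $U_s$ only the $\lceil|U_s|/2\rceil$ arms of largest width $w^i_s$.
>    - Otherwise, delete from $A_s$ all arms satisfying (7), and set $U_s=A_s$.

### A. Design Principles of HEPS

An informal count explains the rate. Suppose that arms are drawn uniformly and transitions are nearly uniform. After $T$ slots, state $s$ has about $T/S$ recorded successors, and arm $i$ has about $T/N$ recorded rewards. A given successor coincides with the global state of a given reward with probability about $1/S$. Each such collision yields a sample with mean $V^i_s$.

There are about $T^2/(S^2N)$ collisions, so they begin to appear at $T\approx S\sqrt N$. Their scarcity contributes an error of $S\sqrt N/T$ per slot, or $S\sqrt N$ in total.

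Once arms are eliminated, sampling is no longer uniform, and a good sampling design would seem to require knowledge of $P$. HEPS avoids this. The variance *averaged over the arms being played* can be controlled under any design. Repeated halving of the pending set turns this average bound into a bound for every active arm.

### B. Description of the Threads, Phases and Blocks

HEPS plays arm 1 in the slots $t\le h$ and discards these observations. The remaining slots are split by their residue modulo $h$ into *threads*. Each thread runs a separate copy of Algorithm 1, which sees only the tuples $(s_{t-1},a_t,s_t,x_t)$ of its own slots. The local chains mix between consecutive slots of a thread. From now on, all notation refers to a single thread unless stated otherwise.

Slot $t$ *belongs to* the state $s_{t-1}$. The slots that belong to a state are cut, in order, into *phases* $k=0,1,2,\dots$. Phase $k$ consists of $J$ *blocks* of $2^k$ slots each. These slots and blocks have *level* $k$. This partition depends only on the global path, and different states may be at different levels at the same time.

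We write $U_b$ for the pending set during block $b$. For $t\in b$, the selection probability of arm $i$ is $q_t(i)=\mathbb 1\{i\in U_b\}/|U_b|$.

### C. Description of the Estimator

Let $b$ be a completed block of level $k$. Its *pool* $\mathcal P_b$ consists of all level-$k$ slots up to and including the last slot of $b$, whichever state they belong to. For $i\in U_b$ define

$$\hat p_b(z)\triangleq2^{-k}\sum_{t\in b}\mathbb 1\{s_t=z\},\qquad \Lambda^i_b(z)\triangleq\sum_{t\in\mathcal P_b}q_t(i)\mathbb 1\{s_t=z\}.\tag{4}$$

If $\hat p_b(z)>0$ then $\Lambda^i_b(z)>0$, even when arm $i$ has never been played in state $z$. With the convention $0/0=0$, set

$$(\sigma^i_b)^2\triangleq\sum_z\frac{\hat p_b(z)^2}{\Lambda^i_b(z)},\qquad \omega^i_b(z)\triangleq\min\Big\{\frac{\hat p_b(z)}{\Lambda^i_b(z)},\frac{\sigma^i_b}{\sqrt L}\Big\}.\tag{5}$$

The estimate and its width are

$$\hat V^i_b\triangleq\sum_{t\in\mathcal P_b}\omega^i_b(s_t)\,\mathbb 1\{a_t=i\}\,x_t,\qquad w^i_b\triangleq\sqrt L\,\big(3\sigma^i_b+2^{-k/2}\big).\tag{6}$$

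### D. Halving and Elimination Conditions

Halving retains the arms that are least accurately estimated, with ties broken by index. After $J-1$ halvings, exactly one arm is pending. At the end of a phase of $s$, each active arm holds the estimate from the last block in which it was pending. Arm $i$ is then eliminated if

$$\hat V^i_s+w^i_s<\max_{j\in A_s}\big(\hat V^j_s-w^j_s\big).\tag{7}$$

An arm attaining the maximum is never eliminated, so $A_s$ stays nonempty. The running time is polynomial in $S$, $N$ and $T$.

## IV. Regret Analysis

Below, $C$ and $c$ denote positive universal constants.

**Theorem 1.** *On every instance with local mixing bound $\tau$, the regret of HEPS satisfies*

$$R(T)\le C\Big(L^{5/2}\sqrt{\tau\,(S+\kappa(P)N)\,T}+\tau L^{9/2}S\sqrt N\Big)\tag{8}$$

*and*

$$R(T)\le C\tau\Big(L^5\,\frac{S+\kappa(P)N}{\Delta}+L^{9/2}S\sqrt N\Big).\tag{9}$$

**Theorem 2.** *For $S,N,T\ge2$, $\kappa\in[1,S]$ and $\tau\ge1$, let*

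$$\Phi\triangleq\min\Big\{T,\ \sqrt{\kappa NT}+\min\big\{(\kappa-1)T,\ \sqrt{ST}+S\sqrt N\big\}\Big\}.$$

*Then $c\,\Phi\le R^*\le C\tau L^{9/2}\,\Phi$.*

In discussing these results we fix $\tau$ and ignore logarithmic factors. For $\kappa\ge2$, HEPS attains the rate $\Phi$ without knowing $\kappa$. The horizon needed for a small average regret $\varepsilon$ is then of order

$$\frac{S+\kappa N}{\varepsilon^2}+\frac{S\sqrt N}{\varepsilon},$$

compared with $SN/\varepsilon^2$ for one bandit algorithm per state.

For $\kappa$ close to $1$, the rate $\sqrt{NT}+(\kappa-1)T$ is attained by ignoring the global state. Tracking the state improves the worst-case rate only once $(\kappa-1)T$ exceeds $\sqrt{(S+N)T}+S\sqrt N$. This gives a threshold for the comparison between tracking and playing the best arm on average, which [1] makes by simulation.

The proof of Theorem 1 is carried out in the *memoryless model*, where the variables $X^i_z(t)\sim\pi^i_z$ are independent across slots. We denote its law by $\mathbb P^\circ$ and its expectation by $\mathbb E^\circ$.

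**Definition 1.** For a given thread, $\mathcal E$ is the event that every completed block $b$, with state $s$ and level $k$, satisfies

$$|\hat V^i_b-V^i_s|\le w^i_b\quad\text{for all }i\in U_b,\tag{10}$$

$$\hat p_b(z)\le2m_z+L2^{-k}\quad\text{for all }z.\tag{11}$$

*Proof of Theorem 1.* Lemma 1 passes to the memoryless model, and Lemma 2 shows that $\mathcal E$ is likely there. Lemmas 3 and 4 bound the variances and the surviving gaps on $\mathcal E$.

**Lemma 1.** *Under HEPS, $R(T)\le h+2+\sum_{\mathcal T}\mathbb E^\circ\sum_{t\in\mathcal T}\delta_t$, where $\mathcal T$ ranges over the threads.*

**Lemma 2.** *For every thread, $\mathbb P^\circ(\mathcal E)\ge1-1/T$.*

Let $\bar\sigma_b^2\triangleq|U_b|^{-1}\sum_{i\in U_b}(\sigma^i_b)^2$, and let $\mathcal B_k$ be the set of completed level-$k$ blocks of all states.

**Lemma 3.** *On $\mathcal E$, for every $k$,*
$$2^k\sum_{b\in\mathcal B_k}\bar\sigma_b^2\le NL\big(2\kappa(P)+SL2^{-k}\big).$$

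The bracket bounds the leakage of the empirical rows $\hat p_b$. Its second term is the excess leakage caused by sampling, and it is the source of $S\sqrt N$.

**Lemma 4.** *Suppose that state $s$ completes phase $k$. Let $D_{s,k}$ be the largest gap $V^*_s-V^i_s$ among the arms that survive this phase. On $\mathcal E$,*
$$D_{s,k}^2\le320L\Big(2^{-k}+\sum_{b\text{ in the phase}}\bar\sigma_b^2\Big).$$

These lemmas are proved in Appendices A–D. Appendix E combines them to obtain (8) and (9). ∎

*Proof of Theorem 2.* The lower bound uses two families of instances. The first is classical.

**Lemma 5.** $R^*\ge c\min\{T,\sqrt{\kappa NT}\}$.

The second family hides the reward vector of one arm in each row of $P$.

**Lemma 6.** *Let $M\le T$ be a positive integer with $N^2e^{-M/8}\le1/8$. Let $\Psi\triangleq\max\{\sqrt{MT},M\sqrt N/2\}$ and $0<\epsilon\le\min\{1/2,\Psi/(7T)\}$. There is a prior on instances with $2M$ global states, positive transition probabilities, $\kappa(P)\le1+\epsilon$ and deterministic rewards, under which every policy has expected regret at least $\epsilon T/32$.*

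The proofs are in Appendices F and G. Appendix H combines these lemmas and proves the upper bound. ∎

## V. Illustrative Scenarios

The following scenarios evaluate the bounds analytically, for bounded $\tau$ and up to logarithmic factors.

*1) Dense transitions (S1):* If $p_{sz}\le K\nu_z$ for a probability vector $\nu$, then $\kappa(P)\le K$. For example, the random walk on an $(S/2)$-regular graph has leakage $2$. Table II shows the minimax regret for $\kappa=2$ and $S=N=n$. It stays flat while the horizon grows by a factor of $\sqrt n$. At the start of this plateau, at most a fraction $n^{-1/2}$ of the arm–state pairs has been sampled.

**Table II: Orders of regret for $S=N=n$ and $\kappa=2$**

| Horizon | Minimax regret, attained by HEPS | Bound for one bandit per state |
|---|---|---|
| $T\le n^{3/2}$ | $T$ | $T$ |
| $n^{3/2}\le T\le n^2$ | $n^{3/2}$ | $T$ |
| $T\ge n^2$ | $\sqrt{nT}$ | $n\sqrt T$ |

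*2) Many primary users (S2):* A two-state chain has leakage $1+|p_{00}-p_{10}|$, and leakage is multiplicative over independent chains. Take $\ell$ independent primary users with the parameters $p_{00}=0.4$ and $p_{10}=0.75$ used in [1]. Then $S=2^\ell$ and $\kappa(P)=1.35^\ell\le S^{0.44}$. For $N=S$, HEPS reaches any fixed average regret after order $S^{3/2}$ slots. Sampling every pair takes $S^2$ slots.

*3) A slowly varying global state (S3):* If $p_{ss}\ge1/2$ for all $s$, then $\kappa(P)\ge S/2$. Here (8) gives no gain over the usual rate $\min\{T,\sqrt{SNT}\}$.

## VI. Conclusion

A player can learn to track an unknown global Markov process long before it has sampled every arm in every state. For fixed leakage above $1$, order $S\sqrt N+N$ slots suffice up to logarithmic factors, and no policy is faster in the worst case.

The characterization has three limits. It concerns the worst matrix of a given leakage, and particular matrices may be easier. The dependence on $\tau$ is not claimed to be optimal. The logarithmic factors have not been optimized either, so for a fixed instance and $T\to\infty$ the single logarithm in the bound of [1] is smaller than (9).

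## Appendix A: Proof of Lemma 1

The slots $t\le h$ contribute at most $h$. Fix a thread with $n$ slots, and condition on the global path and on the thread's random seeds.

In a slot $t$ of the thread, $a_t$ is determined by the local states up to time $t-h$. Given these states, the law of $x_t$ is within total variation distance $T^{-2}$ of $\pi^{a_t}_{s_t}$, by the choice of $h$. By convexity, the same holds given only the thread's earlier rewards, which also determine $a_t$.

Couple the thread, slot by slot, with its run in the memoryless model. The two runs differ with probability at most $n/T^2\le1/T$. Hence

$$\mathbb E\sum_{t\in\mathcal T}\delta_t\le\mathbb E^\circ\sum_{t\in\mathcal T}\delta_t+n/T.$$

Summed over the threads, the last terms total at most $1$.

The same total variation bound gives $|\mathbb Ex_t-\mathbb E\mu^{a_t}_{s_t}|\le T^{-2}$. Since $a_t$ is selected before $s_t$ is drawn, $\mathbb E\mu^{a_t}_{s_t}=\mathbb EV^{a_t}_{s_{t-1}}$. Likewise, for any fixed map $j$ from states to arms and any $t>h$,

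$$\big|\mathbb EX^{j(s_{t-1})}_{s_t}(t)-\mathbb EV^{j(s_{t-1})}_{s_{t-1}}\big|\le T^{-2}.\tag{12}$$

Taking $j=i^*$ shows that the $t$-th term of (2) is at most $\mathbb E\delta_t+2T^{-2}$. These errors total at most $2/T\le1$. ∎

## Appendix B: Proof of Lemma 2

**Step 1: The empirical rows.** Generate the global chain as follows. For each state $s$, draw in advance an i.i.d. sequence with law $p_{s\cdot}$. Use its next entry as $s_t$ whenever a slot $t$ of the given thread belongs to $s$. All other transitions use fresh randomness.

Each block of $s$ reads a deterministic range of this sequence, and only the first $T$ blocks can be completed. By Hoeffding's inequality, a level-$k$ range violates

$$\Big|\sum_z\hat p_b(z)\mu^i_z-V^i_s\Big|\le\sqrt{L2^{-k}}\tag{13}$$

with probability at most $2e^{-2L}$.

For a binomial variable $Y$ with mean $\lambda$, we have $\mathbb Ee^Y\le e^{(e-1)\lambda}$, so $\mathbb P(Y\ge2\lambda+L)\le e^{-L}$. As $p_{sz}\le m_z$, inequality (11) fails for a given range and a given $z$ with probability at most $e^{-L}$.

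**Step 2: Conditional independence.** Condition on the entire global path. This fixes all blocks, levels, pools and empirical rows. Let $\xi_t$ consist of the seed used to draw $a_t$ and the table $(X^i_z(t))_{i,z}$. The $\xi_t$ are independent. Let $\mathcal G_k$ be generated by the $\xi_t$ of all slots of level less than $k$, at any time.

We claim that $q_t$ is $\mathcal G_k$-measurable for every slot $t$ of level $k$. We use induction on $k$ and, within a level, on time.

- In the first block of a phase, the pending set is the active set. It is computed from the variables $(q_u,a_u,x_u)$ of slots of lower levels, which are $\mathcal G_k$-measurable by induction.
- In a later block, the pending set is computed from the preceding pending set and its widths. By (4)–(6), these widths depend only on the global path and on $q_u$ for earlier slots $u$ of level $k$.

This proves the claim. Consequently, given $\mathcal G_k$, the quantities $U_b,\Lambda^i_b,\sigma^i_b,\omega^i_b$ are fixed for all $b\in\mathcal B_k$. The pairs $(a_t,x_t)$ of level $k$ are conditionally independent, with $a_t\sim q_t$ and $x_t\sim\pi^{a_t}_{s_t}$.

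**Step 3: The pooled estimate.** Fix $b\in\mathcal B_k$ and $i\in U_b$, and drop these indices. Put $B=\sigma/\sqrt L$ and $\rho(z)=\hat p(z)/\Lambda(z)$. Given $\mathcal G_k$, the estimate $\hat V$ is a sum of independent variables in $[0,B]$. Its mean is $\sum_z\Lambda(z)\omega(z)\mu_z$, and its variance is at most $\sum_z\Lambda(z)\omega(z)^2\le\sigma^2$.

By Bernstein's inequality, with probability at least $1-2e^{-L}$ it differs from its mean by at most

$$\sqrt{2\sigma^2L}+\tfrac23BL=\big(\sqrt2+\tfrac23\big)\sigma\sqrt L.$$

Since $(\rho-B)_+\le\rho^2/(4B)$, the truncation bias satisfies

$$0\le\sum_z\big(\hat p(z)-\Lambda(z)\omega(z)\big)\mu_z\le\sum_z\Lambda(z)\big(\rho(z)-B\big)_+\le\frac{\sigma\sqrt L}4.$$

As $\sqrt2+\frac23+\frac14<3$, these two bounds and (13) imply (10). There are at most $T$ completed blocks in total, so

$$\mathbb P^\circ(\mathcal E^c)\le2SNTe^{-2L}+S^2Te^{-L}+2NTe^{-L}\le3S^2NTe^{-L}\le1/T.\qquad∎$$

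## Appendix C: Proof of Lemma 3

Let $\lambda^i_b(z)\triangleq\sum_{t\in b}q_t(i)\mathbb 1\{s_t=z\}$. It equals $2^k\hat p_b(z)/|U_b|$ for $i\in U_b$, and $0$ otherwise. Summing over the pairs $(i,z)$ with $\lambda^i_b(z)>0$, we get from (5) and (11)

$$2^k\bar\sigma_b^2=\sum_{i,z}\hat p_b(z)\frac{\lambda^i_b(z)}{\Lambda^i_b(z)}\le\sum_{i,z}\big(2m_z+L2^{-k}\big)\frac{\lambda^i_b(z)}{\Lambda^i_b(z)}.\tag{14}$$

Fix $(i,z)$. List the blocks $b_1,\dots,b_r\in\mathcal B_k$ with $\lambda^i_b(z)>0$ in order of completion, and suppose $r\ge1$. Put $\Sigma_j=\sum_{l\le j}\lambda^i_{b_l}(z)$. The pool of $b_j$ contains the disjoint blocks $b_1,\dots,b_j$, so $\Lambda^i_{b_j}(z)\ge\Sigma_j$. Also $\Sigma_1\ge1/N$ and $\Sigma_r\le T$. Therefore

$$\sum_{j=1}^r\frac{\lambda^i_{b_j}(z)}{\Lambda^i_{b_j}(z)}\le1+\sum_{j=2}^r\frac{\Sigma_j-\Sigma_{j-1}}{\Sigma_j}\le1+\ln\frac{\Sigma_r}{\Sigma_1}\le L.$$

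Summing (14) over $b\in\mathcal B_k$ and using $\sum_zm_z=\kappa(P)$ gives the lemma. ∎

## Appendix D: Proof of Lemma 4

Let $i$ be active during the phase, and let $b$ be the last block of the phase in which it is pending. If $b$ is the final block, then $U_b=\{i\}$. Otherwise $i$ was dropped after $b$, so at least half of the arms $j\in U_b$ have $\sigma^j_b\ge\sigma^i_b$. In both cases $(\sigma^i_b)^2\le2\bar\sigma^2_b$.

Since $(3x+y)^2\le10(x^2+y^2)$, the width stored at the end of the phase satisfies

$$(w^i_s)^2\le20L\Big(2^{-k}+\sum_{b\text{ in the phase}}\bar\sigma^2_b\Big).\tag{15}$$

By (10), the arm $i^*=i^*(s)$ never satisfies (7), so it is always active. A surviving arm $i$ has $\hat V^i_s+w^i_s\ge\hat V^{i^*}_s-w^{i^*}_s$. Using (10) again gives $V^*_s-V^i_s\le2w^i_s+2w^{i^*}_s$. The lemma now follows from (15). ∎

## Appendix E: Combining the Lemmas to Prove Theorem 1

Fix a thread with $n$ slots, and assume $\mathcal E$. Let $r_k$ be the sum of $\delta_t$ over its level-$k$ slots. Let $n_k$ be the number of these slots with $\delta_t>0$. Put

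$$G_1\triangleq1280L^3\big(S+\kappa(P)N\big),\qquad G_2\triangleq\sqrt{1280}\,L^{5/2}S\sqrt N.$$

First, $r_0\le SJ\le G_2$. Next, a state $s$ has slots of level $k+1$ only if it has completed phase $k$. It has at most $J2^{k+1}$ such slots, and each has $\delta_t\le D_{s,k}$. By the Cauchy–Schwarz inequality and Lemmas 3 and 4,

$$r_{k+1}^2\le n_{k+1}J2^{k+1}\sum_sD_{s,k}^2\le640JL\,n_{k+1}\Big(S+2\kappa(P)NL+SNL^22^{-k}\Big),$$

where $s$ ranges over the states that complete phase $k$. In the last term we use $n_{k+1}2^{-k}\le2SJ$. With $J\le L$, this gives

$$r_{k+1}^2\le G_1n_{k+1}+G_2^2.\tag{16}$$

Level $k+1$ occurs only if $2^k\le T$, which holds for at most $L$ values of $k$. Since $\sum_kn_k\le n$, we obtain $\sum_kr_k\le\sqrt{LG_1n}+(L+1)G_2$.

By Lemma 2, the event $\mathcal E^c$ adds at most $1$ to the expectation. There are at most $h$ threads, of total length at most $T$. Lemma 1 thus gives

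$$R(T)\le\sqrt{LG_1hT}+h(L+1)G_2+2h+2,$$

and (8) follows from $h\le2\tau L$.

For (9), note that $n_{k+1}\le r_{k+1}/\Delta$. Then (16) implies $r_{k+1}\le G_1/\Delta+G_2$. Summing in the same way gives

$$R(T)\le hLG_1/\Delta+h(L+1)G_2+2h+2.\qquad∎$$

## Appendix F: Proof of Lemma 5

**Step 1: Adding states.** A lower bound for instances with i.i.d. rewards and $S'\le S$ states also holds for $S$ states. To see this, split one state into $S-S'+1$ copies. Give them the same reward laws and outgoing probabilities, and divide each incoming probability equally among them. The leakage and the values are unchanged. The index of the copy is independent noise, so any policy for the larger instance can be simulated in the smaller one with the same regret.

**Step 2: Independent bandits.** We use the following result [16, Theorem 5.1 and its proof]. For $N\ge2$ and $n\ge1$, there is a prior on $N$-armed Bernoulli bandits under which every policy has an expected sum of gaps of at least $c_0\min\{n,\sqrt{Nn}\}$ over $n$ rounds. Here $c_0>0$ is universal.

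Let the global process be a deterministic cycle on $\ell=\lfloor\kappa\rfloor\ge\kappa/2$ states. State $z$ occurs in $n_z\le\lceil T/\ell\rceil$ slots. Draw its reward means from the above prior for $n_z$ rounds, independently over $z$.

The restriction of a policy to the slots with $s_t=z$ is a randomized policy for the $z$-th bandit, since the other bandits can be simulated. The expected regret is therefore at least

$$c_0\sum_z\min\{n_z,\sqrt{Nn_z}\}\ge c_0T\min\Big\{1,\sqrt{N/\lceil T/\ell\rceil}\Big\}\ge\frac{c_0}2\min\{T,\sqrt{\kappa NT}\}.$$

Finally, mix the cycle with the uniform transition matrix, with weight $\eta>0$ on the latter. The resulting matrix is positive, and its leakage is at most $\ell\le\kappa$. For a fixed policy the expected regret is continuous in $\eta$, so letting $\eta\to0$ proves the lemma. ∎

## Appendix G: Proof of Lemma 6

**Step 1: The prior.** The states are pairs $(y,v)$ with $y\in\{1,\dots,M\}$ and $v\in\{\pm1\}$. Draw vectors $\theta^1,\dots,\theta^N\in\{\pm1\}^M$ and labels $I_1,\dots,I_M\in\{1,\dots,N\}$, all uniformly and independently. Set

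$$p_{(u,v'),(y,v)}=\frac{1+\epsilon v\theta^{I_u}_y}{2M},\qquad X^i_{(y,v)}(t)\equiv\frac{1+v\theta^i_y}2.$$

Then $\kappa(P)\le1+\epsilon$. Write $s_t=(y_t,v_t)$, with $y_0$ uniform and $v_0=1$. The sequence $\mathbf y=(y_0,\dots,y_T)$ is i.i.d. uniform and independent of $(\theta,I)$. A direct computation gives

$$V^i_{(u,v')}=\frac12+\frac{\epsilon}{2M}\langle\theta^{I_u},\theta^i\rangle.$$

By Hoeffding's inequality, with probability at least $1-N^2e^{-M/8}\ge7/8$ we have $\langle\theta^i,\theta^j\rangle\le M/2$ for all $i\ne j$. On this event, $\delta_t\ge\epsilon/4$ whenever $a_t\ne I_{y_{t-1}}$. Let $Z$ count the slots with $a_t=I_{y_{t-1}}$. Then

$$\mathbb E\sum_t\delta_t\ge\frac\epsilon4\Big(\frac78T-\mathbb EZ\Big).\tag{17}$$

It remains to prove that $\mathbb EZ\le3T/4$. By conditioning on its seeds, we may assume that the policy is deterministic.

**Step 2: A likelihood ratio.** Fix $u$, and condition on $\mathbf y$ and on all labels other than $I_u$. Introduce one more independent uniform vector $\theta^0$, which belongs to no arm. For $i=0,\dots,N$, let $\mathbb P_i$ be the law of the history $\mathcal H=(v_t,x_t)_{t=1}^T$ when $I_u=i$, averaged over $\theta$. Let $\mathbb E_0$ denote expectation over both $\theta$ and $\mathcal H$ when $I_u=0$.

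The arms $a_t$ are functions of $\mathcal H$. Given $\theta$, the probability of $\mathcal H$ is

$$2^{-T}\prod_{t=1}^T\Big(1+\epsilon v_t\theta^{I_{y_{t-1}}}_{y_t}\Big)\,\mathbb 1\big\{2x_t-1=v_t\theta^{a_t}_{y_t}\big\}.$$

Each slot contributes a transition factor and a reward factor, and each factor involves a single entry of $\theta$. Collect the factors of the transitions from $u$ to $y$ into

$$f_y(\vartheta)\triangleq\prod_{t:\,y_{t-1}=u,\ y_t=y}(1+\epsilon v_t\vartheta),\qquad\vartheta=\pm1.$$

For $j\ge1$, let $g^j_y(\theta^j_y)$ be the product of all remaining factors that involve $\theta^j_y$. The functions $f_y$ and $g^j_y$ depend on $\mathcal H$ but not on $i$. The probability above equals

$$2^{-T}\prod_y\Big[f_y(\theta^i_y)\prod_{j=1}^Ng^j_y(\theta^j_y)\Big].$$

For a history with $\mathbb P_0(\mathcal H)>0$, write $f_y(\vartheta)\propto1+\alpha_y\vartheta$ and $g^j_y(\vartheta)\propto1+\beta^j_y\vartheta$. Here $|\alpha_y|<1$ and $|\beta^j_y|\le1$. Averaging over the independent signs gives

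$$\frac{\mathbb P_i(\mathcal H)}{\mathbb P_0(\mathcal H)}=\prod_y\big(1+\alpha_y\beta^i_y\big),\qquad i\ge1.\tag{18}$$

The factorization also shows that, when $I_u=0$, the entries of $\theta$ are independent given $\mathcal H$. The conditional mean of $\theta^0_y$ is $\alpha_y$, and that of $\theta^j_y$ is $\beta^j_y$. In particular, $\mathbb E_0[\alpha_y\beta^i_y]=\mathbb E_0[\theta^0_y\theta^i_y]=0$.

**Step 3: The divergence.** For $|\alpha|<1$ and $|\beta|\le1$,

$$\alpha\beta-\ln(1+\alpha\beta)\le\beta^2\sum_{j\ge2}\frac{|\alpha|^j}j\le\beta^2\sum_{l\ge1}\frac{\alpha^{2l}}l\le2\beta^2\alpha\operatorname{artanh}\alpha.$$

Together with (18) and $\mathbb E_0[\alpha_y\beta^i_y]=0$, this gives

$$\sum_{i=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\sum_y\mathbb E_0\Big[\alpha_y\operatorname{artanh}(\alpha_y)\sum_{i=1}^N(\beta^i_y)^2\Big].\tag{19}$$

Let $d_y$ count the slots with $y_t=y$, and let $n_{uy}$ count those that also have $y_{t-1}=u$. Both counts are fixed by $\mathbf y$. Each slot with $y_t=y$ contributes to at most two of the functions $g^i_y$, and $\beta^i_y=0$ when $g^i_y$ is an empty product. Hence, however the arms are chosen,

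$$\sum_{i=1}^N(\beta^i_y)^2\le\min\{N,2d_y\}.$$

Moreover,
$$\operatorname{artanh}\alpha_y=\frac12\ln\frac{f_y(1)}{f_y(-1)}=\operatorname{artanh}(\epsilon)\sum_{t:\,y_{t-1}=u,\ y_t=y}v_t.$$
For each slot in this sum, $\mathbb E_0[\theta^0_yv_t]=\epsilon$. Since $\alpha_y=\mathbb E_0[\theta^0_y\mid\mathcal H]$ and $\epsilon\le1/2$,

$$\mathbb E_0[\alpha_y\operatorname{artanh}\alpha_y]=\mathbb E_0[\theta^0_y\operatorname{artanh}\alpha_y]=n_{uy}\,\epsilon\operatorname{artanh}\epsilon\le\tfrac32n_{uy}\epsilon^2.$$

As $\alpha\operatorname{artanh}\alpha\ge0$, substitution into (19) yields

$$\frac1N\sum_{i=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le K_u\triangleq3\epsilon^2\sum_yn_{uy}\min\Big\{1,\frac{2d_y}N\Big\}.\tag{20}$$

**Step 4: Counting correct selections.** Consider a slot with $y_{t-1}=u$. Pinsker's inequality, Jensen's inequality and (20) give

$$\frac1N\sum_{i=1}^N\mathbb P_i(a_t=i)\le\frac1N\sum_{i=1}^N\mathbb P_0(a_t=i)+\sqrt{K_u/2}=\frac1N+\sqrt{K_u/2}.$$

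The left side is the conditional probability that $a_t=I_u$. The right side depends only on $\mathbf y$. With $n_u=\sum_yn_{uy}$, the Cauchy–Schwarz inequality gives

$$\mathbb EZ\le\frac T2+\Big(\mathbb E\sum_un_u^2\Big)^{1/2}\Big(\frac12\,\mathbb E\sum_uK_u\Big)^{1/2}.$$

Since $\mathbf y$ is i.i.d. uniform and $T\ge M$,

$$\mathbb E\sum_un_u^2=\mathbb E\sum_yd_y^2=T+\frac{T(T-1)}M\le\frac{2T^2}M.$$

Using $\sum_un_{uy}=d_y$, we get $\mathbb E\sum_uK_u\le3\epsilon^2\min\{T,4T^2/(MN)\}$. Therefore

$$\mathbb EZ\le\frac T2+\sqrt3\,\epsilon T\min\Big\{\sqrt{\frac TM},\frac{2T}{M\sqrt N}\Big\}=\frac T2+\frac{\sqrt3\,\epsilon T^2}\Psi\le\frac{3T}4.$$

By (17), the expected regret is at least $\epsilon T/32$. ∎

## Appendix H: Combining the Bounds to Prove Theorem 2

**Step 1: The lower bound.** Put

$$\Phi_1\triangleq\min\{T,\sqrt{\kappa NT}\},\qquad\Phi_2\triangleq\min\{T,(\kappa-1)T,\sqrt{ST}+S\sqrt N\}.$$

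Then $\Phi\le\Phi_1+\Phi_2$. By Lemma 5, it suffices to prove $R^*\ge c\Phi_2$ when $\kappa>1$.

Take $M=\min\{\lfloor S/2\rfloor,T\}$, and define $\Psi$ as in Lemma 6. If $M=T$, then $\Psi\ge T$. Otherwise $S\le3M$, so $\sqrt{ST}+S\sqrt N\le8\Psi$. In both cases

$$\Phi_2\le8\min\{T,(\kappa-1)T,\Psi\}.$$

Suppose that $N^2e^{-M/8}\le1/8$. Apply Lemma 6 with $\epsilon=\min\{1/2,\kappa-1,\Psi/(7T)\}$, and add states as in Appendix F. This gives $R^*\ge\epsilon T/32\ge\Phi_2/1792$.

Otherwise $M<8\ln(8N^2)\le30\sqrt N$, so $\Psi\le\max\{\sqrt{30NT},15N\}$. Since $\min\{T,15N\}\le\sqrt{15NT}$, we get $\min\{T,\Psi\}\le6\Phi_1$. Thus $\Phi_2\le48\Phi_1$, and Lemma 5 suffices.

**Step 2: The upper bound.** The quantity $\Phi$ is the smallest of

$$T,\qquad\sqrt{\kappa NT}+\sqrt{ST}+S\sqrt N,\qquad\sqrt{\kappa NT}+(\kappa-1)T.$$

Every policy has regret at most the first. By (8), HEPS attains the second up to a factor $C\tau L^{9/2}$.

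For the third, let $W^i\triangleq\sum_zm_z\mu^i_z$, and let $i_0$ maximize $W^i$. For all $i$ and $s$,

$$0\le W^i-V^i_s=\sum_z(m_z-p_{sz})\mu^i_z\le\kappa-1.$$

Hence $V^{i_0}_s\ge V^*_s-(\kappa-1)$ for every $s$. By (12), always playing $i_0$ has regret at most $(\kappa-1)T+h+1$.

On any fixed table of rewards in $[0,1]$, the Exp3 algorithm tuned for horizon $T$ loses at most $2.63\sqrt{NT\ln N}$ in expectation against every fixed arm [16, Corollary 3.2]. The table $(X^i_{s_t}(t))_{i,t}$ does not depend on the actions. So Exp3 has regret at most

$$(\kappa-1)T+2.63\sqrt{NT\ln N}+h+1\le C\tau L\big(\sqrt{\kappa NT}+(\kappa-1)T\big).$$

Choosing the policy with the smallest of the three bounds completes the proof. ∎
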